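# Random Clocks Nearly Solve Aperiodic Weakly Coupled Markov Decision Processes in Time Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-homogeneous weakly-coupled Markov decision processes, in which $N$ arms with a free passive action share $J$ budgets at each of $T$ time-steps. Without ergodicity or reachability conditions, the known near-optimal policies need a linear program (LP) with one stage per time-step. We show that for aperiodic arms, a number of stages logarithmic in $T$ is enough. Our *clock-LP policy* respects every budget at every step. For rewards bounded by one, it loses at most $\varepsilon$ per arm and per step once $N\ge 800\Lambda\varepsilon^{-2}\ln(10TJ/\varepsilon)$, where $\Lambda$ bounds the ratio of consumption to per-arm budget. It is computed in time polynomial in the size of the model, $\log T$, $1/\varepsilon$, $\Lambda$ and a given aperiodicity constant $\theta$. For lazy arms $\theta=2$, however slowly they mix. Under the same assumptions we obtain polynomial approximation schemes for discounted problems with the discount factor written in binary, and for the long-run fluid gain of multichain models. Unless P = NP, aperiodicity cannot be dropped and $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$.

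## 1. Introduction

A weakly-coupled Markov decision process (MDP) consists of many small MDPs, called arms, that evolve independently and compete for resources at every decision epoch. The class contains restless bandits [18], which are PSPACE-hard to solve exactly [16]. The usual remedy is to impose the budgets only in expectation. This yields the *fluid LP*, whose size does not depend on the number $N$ of arms. Gast, Gaujal and Yan [9] show that re-solving it at each epoch gives a sub-optimality gap of $\mathcal O(T^2/\sqrt N)$ per arm, on every model.

The fluid LP removes the dependence on $N$, but it has $T$ stages. When the parameters do not depend on time, the horizon takes only $\log T$ bits of the input, so the LP is exponentially large. The same happens with a discount factor $\beta$. A single discounted MDP can be solved in time polynomial in $\log\frac1{1-\beta}$, whereas the truncated fluid LP has about $\frac1{1-\beta}$ stages or more.

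Whittle's relaxation has a single stage, because it imposes the budgets only on average over time. It is not tight in general. Suppose that an arm activated at time $0$ earns $1$ forever after, that any other arm earns nothing, and that a fraction $b$ of the arms can be activated per step. The long-run value is $b$, while the time-averaged relaxation gives $1$.

Such irreversible effects may occur on many time scales at once, as with machines that fail, wear and are scrapped at very different rates. Then neither a stationary LP nor a uniform coarsening of time is justified. We ask whether there is a relaxation that is both small and nearly tight.

**Contributions.** The answer is positive for aperiodic arms and, unless P = NP, negative in general. Our positive results require aperiodicity (Definition 1), but no mixing, unichain, indexability or non-degeneracy condition.

1. We introduce the *clock LP*, whose stages have random and geometrically growing lengths. It yields an $\varepsilon$-optimal policy whose planning time is polynomial in $\log T$, once $N$ exceeds a multiple of $\log T$ (Theorem 2). The policy never re-solves, and the result extends to heterogeneous arms.
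2. The clock LP has logarithmically many budget constraints, yet it must control all $TJ$ original ones. We prove a local limit theorem that makes this possible (Theorem 1). Outside a start-up window, the state of an arm is nearly independent of the true time given its current stage, uniformly over all choices of one decision rule per stage.
3. We obtain approximation schemes for discounted problems (Theorem 3) and for the long-run fluid gain of multichain models (Theorem 4).
4. We show that constant accuracy is NP-hard for periodic two-action bandits, and that exponentially small error is NP-hard even for lazy arms (Theorem 5).

The polynomials involved have high degree. Our results concern the complexity of the problem, and we make no claim about practical running times.

**Outline.** Section 2 reviews related work and Section 3 describes the model. Section 4 presents the policy and its guarantee. Section 5 treats infinite horizons, Section 6 states the hardness results, and Section 7 concludes. The technical proofs are in Appendix A.

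## 2. Related work

A first line of work studies the finite-horizon gap as a function of $N$. The rate is $\mathcal O(1/\sqrt N)$ in general [3, 4, 9] and $\mathcal O(1/N)$ under non-degeneracy [4, 9]. For restless bandits with a unique LP solution, a gap of $\tilde{\mathcal O}(1/N)$ to the optimal policy is achievable [19]. Zhang and Frazier [20] treat discounting by truncation. All these policies solve a program with at least one stage per step of the effective horizon.

A second line of work considers the average reward [10, 11, 13, 21]. There the LPs do not grow with $T$, but the guarantees need unichain, mixing or reachability conditions under which the stationary relaxation is tight. Hong et al. [13] point to the growth of the LP with the horizon as an obstacle to using finite-horizon methods in that setting. We know of no earlier approximation scheme that is polynomial in $\log T$ and allows per-step budgets with multichain arms. For a single MDP with a binary horizon, exact optimization is EXPTIME-complete [1].

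Several of our tools have precedents. Replacing a deadline by a sum of memoryless phases is Carr's randomization [5], and our clock is a variant of Morris's counter [15]. Geometric time grids are used for fluid networks in [8]. The exponent $1/3$ in our covariance inequality is the threshold found by Braverman, Garg and Zamir [2] for the coin problem, which inspired Lemma 2. Our resolvent bound adapts the polygon argument of Dmitriev and Dynkin [7].

Finally, running arms independently with a safety margin is standard [6]. Given a solution of the full fluid LP, that method already works with $N$ of order $\log T$. Our contribution is to avoid the full LP.

## 3. Model Description

### 3.1. Weakly-coupled MDPs

We use the model of [9]. There are $N$ identical arms, with $d\ge2$ states and a finite action set containing $0$. An arm in state $s$ that receives action $a$ earns $r_s^a$ and consumes $D_j(s,a)\ge0$ units of resource $j\in\{1,\dots,J\}$. It then moves to state $s'$ with probability $P^a_{ss'}$, independently of the other arms. The passive action is free: $D_j(s,0)=0$. At every step, the total consumption of resource $j$ must be at most $Nb_j$, where $b_j>0$.

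The initial empirical distribution is $x$. All data are rational and independent of time. The *size of the model* is the number of bits of $(P,r,D,b,x)$. We set
$$r_{\max}=\max_{s,a}|r^a_s|,\qquad \Lambda=\max\Big\{1,\ \max_{j,s,a}D_j(s,a)/b_j\Big\}.$$
For a restless bandit that can activate a fraction $\alpha$ of its arms, $\Lambda=1/\alpha$.

For a vector $y$ indexed by state-action pairs, let $(Ey)_s=\sum_a y_{s,a}$ and $\phi(y)_s=\sum_{s',a}y_{s',a}P^a_{s's}$. The fluid LP is
$$V_{\rm rel}(x,T)=\max_{y\ge0}\Big\{\sum_{t<T}r^\top y(t):\ Ey(0)=x,\ \ Ey(t+1)=\phi(y(t)),\ \ Dy(t)\le b\Big\}.\tag{1}$$
The expected state-action frequencies of any feasible policy satisfy these constraints. Hence $V_{\rm rel}(x,T)$ is an upper bound on the optimal expected reward per arm, $V^{(N)}_{\rm opt}(x,T)$.

### 3.2. Aperiodicity

A *rule* $\pi$ assigns a distribution over actions to each state. We write $P_\pi$ for its transition matrix.

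**Definition 1.** Let $\theta\ge1$ be an integer. The model is *$\theta$-aperiodic* if for every rule $\pi$ there is an $m\ge1$ such that
$$\sum_{s'}\min\big\{(P_\pi^{m-1})_{ss'},\,(P_\pi^{m})_{ss'}\big\}\ge m/\theta\qquad\text{for all }s.$$

The coupling conditions of [9] compare arms that start in different states. Definition 1 only compares an arm with a delayed copy of itself. It therefore allows absorbing states, several recurrent classes and arbitrarily rare transitions.

**Proposition 1.**

- (a) If $P^a_{ss}\ge\delta>0$ for all $s,a$, one can take $\theta=\lceil1/\delta\rceil$.
- (b) If $\sum_{u}\min\{P^a_{su},P^{a'}_{s'u}\}\ge\gamma>0$ for all $s,s',a,a'$, one can take $\theta=\lceil2/\gamma\rceil$.
- (c) If no state can be re-entered after being left, one can take $\theta=4d$.
- (d) A finite $\theta$ exists if and only if all recurrent classes of all deterministic rules are aperiodic.

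The proof is in Section A.4. We call the arms *lazy* when (a) holds with $\delta=1/2$. This is the case for any continuous-time arm uniformized at twice its largest exit rate.

**Notation.** Distributions over states are row vectors. For a complex matrix, $\|M\|=\max_s\sum_{s'}|M_{ss'}|$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

## 4. The Clock-LP Policy for Weakly Coupled MDPs

We first define the small relaxation and state the limit theorem that links it to real time. We then give the policy and its guarantee.

### 4.1. The relaxed problem on a random clock

Let $H=2000\,d\theta$. Given integers $n\ge12$ and $k_0\ge nH$, set
$$h_k=1\quad(k<k_0),\qquad h_k=H(1+1/n)^{k-k_0}\quad(k\ge k_0),\qquad q_k=1/h_k .$$
A *clock* starts in phase $0$. After each step spent in phase $k$, it moves to phase $k+1$ with probability $q_k$, using a fresh coin. The phase lengths $\ell_k$ are thus independent geometric variables with means $h_k$.

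We write $\kappa(t)$ for the phase at time $t$, $\tau_k=\sum_{j<k}\ell_j$ for the start of phase $k$, and $\mu_k=\mathbb E[\tau_k]$. Summing geometric series gives, for $k\ge k_0$,
$$\mu_k=k_0+n(h_k-H)\ge nh_k,\qquad \operatorname{var}(\tau_k)\le\sum_{k_0\le j<k}h_j^2\le nh_k^2/2.\tag{2}$$
Let $K=\max\{k:\mu_k\le T\}$. If $T\le k_0$, then $\tau_K=K=T$. Otherwise (2) applies with $k=K$. In both cases,
$$K\le k_0+2n\ln T,\qquad T-\mu_K\le T/n,\qquad \mathbb E|\tau_K-T|\le T/\sqrt n.\tag{3}$$

The *clock LP* has one vector $z(k)\ge0$ for each phase $k<K$. With the convention $\phi(z(-1))=x$, it is
$$V_{\rm clock}=\max\ \sum_{k<K}h_k\,r^\top z(k)\tag{4a}$$
subject to
$$Ez(k)=q_k\,\phi(z(k-1))+(1-q_k)\,\phi(z(k)),\tag{4b}$$
$$Dz(k)\le b.\tag{4c}$$
This form interpolates between the two classical relaxations. With all $h_k=1$ it is (1). With a single phase of mean $1/(1-\beta)$ it is Whittle's discounted relaxation.

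Consider one arm $(S_t,A_t)$ with $S_0\sim x$. Its policy may look at the current phase, but not at future coins. Its *profile* is
$$z_{s,a}(k)=q_k\sum_{t\ge0}\mathbb P(\kappa(t)=k,\ S_t=s,\ A_t=a).$$
This is the law of the state and action at the last step of phase $k$.

**Proposition 2.**

- (i) Every profile satisfies (4b), and
$$\Big|\sum_{k<K}h_kr^\top z(k)-\mathbb E\sum_{t<T}r^{A_t}_{S_t}\Big|\le\frac{r_{\max}T}{\sqrt n}.$$
- (ii) $V_{\rm clock}\ge V_{\rm rel}(x,T)-r_{\max}T/\sqrt n$.
- (iii) Every nonnegative solution of (4b) is the profile of the arm that uses, in phase $k$, the rule $\pi_k(a\mid s)=z_{s,a}(k)/(Ez(k))_s$. The rule is taken to be passive where the denominator vanishes.

*Proof.* A step in phase $k$ either is the first step of that phase or follows a step of phase $k$ whose coin failed. Counting expected visits to each state gives
$$h_kEz(k)=\phi(z(k-1))+(1-q_k)h_k\phi(z(k)),$$
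which is (4b). The objective (4a) equals $\mathbb E\sum_{t<\tau_K}r^{A_t}_{S_t}$, so (i) follows from (3).

For (ii), extend an optimal solution $y$ of (1) beyond $T$ with the passive action. Realize it by a Markov policy that ignores the clock. Its profile is $z(k)=\sum_tq_k\mathbb P(\kappa(t)=k)\,y(t)$. This is a convex combination of the $y(t)$, so it satisfies (4c). Now apply (i).

For (iii), once $\pi_k$ is fixed, (4b) has the unique solution
$$Ez(k)=q_k\,\phi(z(k-1))\,\big(I-(1-q_k)P_{\pi_k}\big)^{-1}.\tag{5}$$
The claim follows by induction on $k$. ∎

### 4.2. From phases to time-steps

Constraint (4c) bounds the consumption averaged over a phase, which may be exponentially long. The original problem requires a bound at every time-step. The difficulty is that the state of an arm is correlated with the lengths of its past phases, and an optimal LP solution is free to exploit this correlation. The next theorem shows that it can do so only to a small extent.

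**Theorem 1.** There is a universal constant $C_0\ge12$ with the following property. Let the model be $\theta$-aperiodic and let $n\ge C_0\,d^4\theta^2\ln(2d\theta)$. Let an arm use an arbitrary rule $\pi_k$ in each phase $k$, and let $z$ be its profile. Then for every $t\ge 0$ outside the *start-up window* $[k_0,\,k_0+20nH)$,
$$\sum_{k,s,a}\Big|\mathbb P(\kappa(t)=k,S_t=s,A_t=a)-\mathbb P(\kappa(t)=k)\,z_{s,a}(k)\Big|\le C_0\Big(\frac{d^2}{n}\Big)^{1/6}\sqrt{\ln n}.\tag{6}$$

The proof is in Sections A.1–A.3. The idea is as follows. Measured in phase lengths, the clock deviates from real time by about $\sqrt n$. An arm with $d$ states can only remember a part of order $(dn)^{1/3}$ of this deviation. Aperiodicity prevents it from remembering finer information, such as the parity of the time.

### 4.3. The policy

We give each arm a private clock. To handle the start-up window, we split the arms into groups whose windows are disjoint.

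**Algorithm 1 (clock-LP policy).** The input is the model, $\theta$, $T$ and $\varepsilon\in(0,1)$.

*Parameters.* Let $\eta=\varepsilon/10$ and $G=\lceil6\Lambda/\eta\rceil$. Let $n$ be the least integer allowed in Theorem 1 for which the right side of (6) is at most $\eta/(6\Lambda)$. For $i=1,\dots,G$, clock $i$ has $k_0=20\,i\,nH$.

*Planning.* Solve (4) for each clock $i$, and extract rules $\pi^i_k$ by Proposition 2(iii). For $k\ge K$, let $\pi_k^i$ be passive.

*Execution.*

1. Independently, each arm is declared idle with probability $\eta$. Otherwise it picks $i$ uniformly and starts its own copy of clock $i$.
2. At each step, idle arms propose action $0$. An arm of group $i$ in phase $k$ proposes an action drawn from $\pi^i_k$.
3. The proposals are applied as long as they respect all budgets. From the first step at which they do not, all arms take action $0$.

Step 3 makes the policy feasible on every sample path. The parameters satisfy $n\ge\eta^{-2}$ and
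$$n=\tilde{\mathcal O}\big(d^2(\Lambda/\varepsilon)^6+d^4\theta^2\big).$$

### 4.4. Performance guarantees

Our condition on the population is
$$N\ge 800\,\Lambda\,\varepsilon^{-2}\ln(10\,TJ/\varepsilon).\tag{7}$$

**Theorem 2.** Let the model be $\theta$-aperiodic, and let $\bar V$ be the average of the $G$ values $V_{\rm clock}$.

- (i) Each LP solved by Algorithm 1 has at most $20GnH+2n\ln T$ stages. The planning time is polynomial in the size of the model, $\theta$, $\Lambda$, $1/\varepsilon$ and $\log T$.
- (ii) $|\bar V-V_{\rm rel}(x,T)|\le\varepsilon\, r_{\max}T$.
- (iii) Under (7), the expected reward per arm of the policy is at least $V_{\rm rel}(x,T)-\varepsilon\, r_{\max}T$.

We analyze the execution in a slightly more general form, which is used again in Section 5.

**Lemma 1.** Let the model be $\theta$-aperiodic. Run the execution of Algorithm 1 with any rules whose profiles satisfy $Dz^i(k)\le(1+\eta/6)b$ for all $i,k$. Let $W$ be the average over $i$ of their objectives (4a). Then $V_{\rm rel}(x,T)\ge W-3\eta r_{\max}T$. Under (7), the expected reward per arm is at least $W-5\eta r_{\max}T$.

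*Proof.* Consider the virtual system in which all proposals are applied. Its arms are independent. By linearity, its expected state-action frequencies $y(t)$ are those of a single arm started from $x$.

Fix $t$. At most one group is in its start-up window, and an arm of that group consumes at most $\Lambda b$. For any other group $i$, Theorem 1 bounds the expected consumption by
$$\sum_k\mathbb P(\kappa(t)=k)\,Dz^i(k)+\frac{\eta}{6\Lambda}\,\Lambda b\le(1+\eta/3)\,b.$$
Therefore
$$Dy(t)\le(1-\eta)(1+\eta/3+\Lambda/G)\,b\le(1-\eta/2)\,b,$$
so $y$ is feasible for (1). By Proposition 2(i), a non-idle arm earns on average at least $W-\eta r_{\max}T$. Idling costs at most $2\eta r_{\max}T$. This proves the first claim.

Now fix $t$ and $j$. Divided by $\Lambda b_j$, the total virtual consumption is a sum of independent variables in $[0,1]$ whose total mean is at most $(1-\eta/2)N/\Lambda$. By Bernstein's inequality, it exceeds $N/\Lambda$ with probability at most $\exp(-\eta^2N/(8\Lambda))$.

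Under (7), a union bound over $t<T$ and $j$ shows that the real and virtual systems coincide with probability at least $1-\eta$. The remaining event costs at most $2\eta r_{\max}T$. ∎

*Proof of Theorem 2.* The number of stages follows from (3). The numbers $h_k$ and $q_k$ are rationals of polynomial length, so the LPs can be solved in polynomial time. Proposition 2(ii) gives $\bar V\ge V_{\rm rel}-\eta r_{\max}T$. Lemma 1 with $W=\bar V$ then gives (ii), and gives (iii) with a loss of at most $6\eta r_{\max}T$. ∎

Optimizing $\varepsilon$ gives a gap of $\mathcal O\big(r_{\max}T\sqrt{\Lambda\ln(10TJN)/N}\big)$, with a planning time polynomial in $N$, $\theta$, $\log T$ and the size of the model. Each arm stores only its group and its phase, which can be capped at $K$. This takes $\mathcal O(\log\log T+\log(d\theta\Lambda/\varepsilon))$ bits.

**Heterogeneous arms.** Theorem 2 also holds when each arm has its own $(P,r,D)$, has at most $d$ states and is $\theta$-aperiodic. In (1) and (4), use one copy of the flow equations per arm, and average the rewards and consumptions over the arms. Proposition 2 and Theorem 1 apply to each arm separately. The law of clock $i$ is common to all arms, so the proof of Lemma 1 is unchanged.

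## 5. Infinite Horizon Problems

### 5.1. Discounted rewards

**Theorem 3.** Let the model be $\theta$-aperiodic, let $\beta\in(0,1)$ be rational, and set $T=\lceil\ln(10/\varepsilon)/(1-\beta)\rceil$. One can compute a feasible policy in time polynomial in the sizes of the model and of $\beta$, and in $\theta$, $\Lambda$ and $1/\varepsilon$. Under (7), its discounted reward per arm is within $\varepsilon r_{\max}/(1-\beta)$ of the optimum.

*Proof.* Let $w_t=\beta^t\mathbf 1_{t<T}$. In (4a), replace the coefficient $h_k$ by $h_kw_{\lceil\mu_{k+1}\rceil-1}$. This expression is linear in $w$. For the sequence $w_t=\mathbf 1_{t<T'}$, it gives exactly the objective (4a) for horizon $T'$.

Our $w$ is a nonnegative combination of such indicator sequences. Hence Proposition 2 and Lemma 1 hold for the weighted reward, with $r_{\max}\sum_tw_t$ in place of $r_{\max}T$. The loss before time $T$ is thus at most $6\eta r_{\max}/(1-\beta)$.

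Since $\beta^T\le\eta$, the later steps cost at most $2\eta r_{\max}/(1-\beta)$. Finally, repeated squaring computes the coefficients to polynomially many bits, which suffices for a further loss of at most $\eta r_{\max}/(1-\beta)$. ∎

### 5.2. The long-run gain of multichain models

Beyond a certain horizon, the clock can be stopped. Let $Q=\phi-E$. Fix $\Gamma\ge1$ such that every $y\ge0$ can be written as
$$y=u+\xi,\qquad u,\xi\ge0,\qquad Qu=0,\qquad \|\xi\|_1\le\Gamma\|Qy\|_1.\tag{8}$$
To see that $\Gamma$ exists, note that the polyhedron $\{\xi\ge0:Q\xi=Qy\}$ is the convex hull of its vertices plus the cone $\{u\ge0:Qu=0\}$. The vertices are basic solutions. Cramer's rule therefore gives an explicit $\Gamma$ whose logarithm is polynomial in the size of the model.

**Theorem 4.** Let the model be $\theta$-aperiodic. Then $g(x)=\lim_{T\to\infty}V_{\rm rel}(x,T)/T$ exists. In time polynomial in the size of the model, $\theta$, $\Lambda$ and $1/\varepsilon$, one can compute a number $\bar g$, a threshold $T_0\le\Gamma\cdot{\rm poly}(d,\theta,\Lambda,1/\varepsilon)$ and one finite-memory policy such that:

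- (i) $|\bar g-g(x)|\le\varepsilon r_{\max}$.
- (ii) For every $T\ge T_0$ and every $N$ satisfying (7), the policy earns at least $V_{\rm rel}(x,T)-\varepsilon r_{\max}T$ per arm over the first $T$ steps.

*Proof.* Use the parameters of Algorithm 1 and let $\sigma=\eta/(12\Lambda)$. Fix a clock $i$. Let $k_1$ be its first phase with $h_{k_1}\ge\Gamma/\sigma$, and let $\mu^*=\mu_{k_1+1}$. We append to phases $0,\dots,k_1$ a multichain LP in the style of [14]:
$$g_i=\max\left\{r^\top u:\ \begin{array}{l} z(0),\dots,z(k_1)\ge0\text{ satisfy (4b) and (4c)},\quad u,\xi\ge0,\\ Eu=\phi(z(k_1))+Q\xi,\quad Qu=0,\quad Du\le b\end{array}\right\}.\tag{9}$$
The entries of $Q\xi$ sum to zero, so $u$ is a probability vector. By (8), we may add the constraint $\|\xi\|_1\le2\Gamma$ without changing the value.

This LP has polynomial size, because $k_1\le k_0+1+2n\ln(\Gamma/\sigma)$. Let $\bar g$ be the average of the $g_i$, and let $T_0$ be the maximum over the clocks of $10(\mu^*+\Gamma)/\eta$. The bound on $T_0$ follows from (2).

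Fix $T\ge T_0$ and put $L=\mu_K-\mu^*$. By (3), $0\le T-L\le\mu^*+T/n$, so $L>0$.

*Upper bound.* Let $z$ be optimal for (4), and let $\bar z=L^{-1}\sum_{k_1<k<K}h_kz(k)$. Equation (4b) can be rewritten as
$$\phi(z(k))-\phi(z(k-1))=h_kQz(k).$$
Telescoping shows that $\|Q\bar z\|_1\le2/L$. It also shows that $\phi(\bar z)-\phi(z(k_1))$ lies in the closed convex cone $\mathcal C=\{Q\xi:\xi\ge0\}$.

By (8), write $\bar z=u'+\xi'$ with $Qu'=0$ and $\|\xi'\|_1\le2\Gamma/L$. Let $\nu$ be the Cesàro limit of $\phi(\xi')(P^0)^t$, so that $\nu-\phi(\xi')\in\mathcal C$. Let $u''$ place the measure $\nu$ on the passive action. Then $u'+u''$ is a feasible value of $u$ in (9). Hence $r^\top\bar z\le g_i+4r_{\max}\Gamma/L$, and
$$V_{\rm clock}\le Tg_i+r_{\max}(2\mu^*+4\Gamma+T/n)\le T(g_i+\eta r_{\max}).$$
By Proposition 2(ii), $V_{\rm rel}(x,T)/T\le\bar g+2\eta r_{\max}$.

*The policy.* Let $(z,u,\xi)$ be optimal for (9), with $\|\xi\|_1\le2\Gamma$, and let $q=q_{k_1+1}$. Use the rules of $z$ up to phase $k_1$. Use the rule of $z'=u+q\xi$ in phase $k_1+1$, and the rule of $u$ forever after. These rules do not depend on $T$.

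The constraints of (9) give
$$Ez'=q\big(\phi(z(k_1))+q\phi(\xi)\big)+(1-q)\phi(z').$$
So $z'$ solves (4b) for an entering measure that dominates the true one. The map (5) is linear, positive and mass-preserving. Hence the true profile satisfies $z(k_1+1)\le u+q\xi$.

In later phases $u$ is a fixed point of (4b). By induction, for all $k>k_1$ we have $z(k)\le u+e_k$, with $e_k\ge0$ and $\|e_k\|_1\le2\sigma$. It follows that $Dz(k)\le(1+\eta/6)b$ and $\|z(k)-u\|_1\le4\sigma$. The objective (4a) of this profile is therefore at least
$$Tg_i-r_{\max}(2\mu^*+T/n+4\sigma T)\ge T(g_i-\eta r_{\max}).$$

*Conclusion.* Lemma 1 gives $V_{\rm rel}(x,T)/T\ge\bar g-4\eta r_{\max}$. Thus $|V_{\rm rel}(x,T)/T-\bar g|\le4\eta r_{\max}$ for all $T\ge T_0$. Since $\varepsilon$ is arbitrary, the limit exists and (i) holds.

Under (7), Lemma 1 also shows that the policy earns at least $T(\bar g-6\eta r_{\max})$. This is at least $V_{\rm rel}(x,T)-8\eta r_{\max}T$, which gives (ii). ∎

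## 6. Limits of the Approach

**Theorem 5.** Let the horizon $T$ be written in binary.

- (i) Consider two-action restless bandits with $D(s,a)=a$, $b=9/10$ and rewards in $\{0,1\}$, without any aperiodicity assumption. It is NP-hard to distinguish $V_{\rm rel}(x,T)=T$ from $V_{\rm rel}(x,T)\le0.91\,T$. The same holds for $V^{(N)}_{\rm opt}$, for any $N$ such that $Nx$ is integral.
- (ii) Consider lazy models with three actions, $\Lambda\le2$ and $r_{\max}\le2d$. It is NP-hard to approximate $V_{\rm rel}(x,T)$ within $1/(25d^2)$.

The proof is in Section A.5. By (i), a large population does not by itself make long horizons tractable. The error in (ii) is achieved by taking $\varepsilon=1/(50d^3T)$. So, unless P = NP, the approximation of Theorem 2(ii) cannot be computed in time polynomial in $\log(1/\varepsilon)$ and the other parameters.

## 7. Conclusion, Discussions and Future Works

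For time-homogeneous aperiodic arms, the $T$ stages of the fluid LP can be replaced by logarithmically many random phases, while every per-step budget is still enforced. We close with three remarks.

1. Some relation between $N$ and $T$ is unavoidable when comparing with $V_{\rm rel}$. Suppose that each arm earns $1$ while alive, needs service with probability $1/2$ at each step, and dies if it is not served. With $b=1/2$ we have $V_{\rm rel}=T$, but for fixed $N$ at most half of the arms survive forever. Thus Theorem 4 concerns the limit in which $N$ grows first. It does not address the average reward at fixed $N$.
2. Our results cover running rewards. A terminal reward, as in the screening problem of [9], would require a clock that becomes accurate again near the deadline.
3. The exponent $6$ in the choice of $n$ comes from the gap between $n^{1/2}$ and $n^{1/3}$ in Theorem 1. That theorem holds for all rules, so a better exponent may be possible for a well-chosen optimal solution.

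## Appendix A. Proof of the Technical Results

### A.1. A covariance inequality for processes with few states

**Lemma 2.** Let $Z_0,\dots,Z_p$ take values in a set of size $d$, and let $\ell_1,\dots,\ell_p$ be real variables with finite third moments. Let $\mathcal F_j=\sigma(Z_0,\ell_1,Z_1,\dots,\ell_j,Z_j)$. Assume that $\ell_j$ is independent of $\mathcal F_{j-1}$, and that the law of $(\ell_j,Z_j)$ given $\mathcal F_{j-1}$ depends only on $j$ and $Z_{j-1}$.

Set $\rho_j=\mathbb E|\ell_j-\ell_j'|^3$, where $\ell'_j$ is an independent copy of $\ell_j$. Then for every real $f$ with $|f|\le1$ and every real $1$-Lipschitz $g$,
$$\big|\operatorname{cov}\big(g(\ell_1+\dots+\ell_p),\,f(Z_p)\big)\big|\le\Big(d\sum_j\rho_j\Big)^{1/3}.$$

*Proof.* Let $F_j=\mathbb E[f(Z_p)\mid\mathcal F_j]$ and $U_j=\mathbb E[g(\ell_1+\dots+\ell_p)\mid\mathcal F_j]$, with increments $\Delta F_j$ and $\Delta U_j$. The variable $F_j$ is a function of $Z_j$. The variable $U_j$ is a $1$-Lipschitz function of $\ell_1+\dots+\ell_j$, so Jensen's inequality gives $\mathbb E[|\Delta U_j|^3\mid\mathcal F_{j-1}]\le\rho_j$. Since $U_0$ is constant, the covariance equals $\sum_j\mathbb E[\Delta U_j\Delta F_j]$.

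Define
$$p_{js}=\mathbb P(Z_{j-1}=s),\qquad a_{js}=\mathbb E\big[|\Delta F_j|\,\big|\,Z_{j-1}=s\big],\qquad v_{js}=\mathbb E\big[(\Delta F_j)^2\,\big|\,Z_{j-1}=s\big].$$
Write $|\Delta U\Delta F|=|\Delta U|\,|\Delta F|^{1/3}|\Delta F|^{2/3}$. Applying Hölder's inequality with exponents $(3,3,3)$ twice gives
$$|\operatorname{cov}|\le\sum_{j,s}p_{js}(\rho_ja_{js}v_{js})^{1/3}\le\Big(d\sum_j\rho_j\Big)^{1/3}\Big(\sum_{j,s}p_{js}^2a_{js}\Big)^{1/3}\Big(\sum_{j,s}p_{js}v_{js}\Big)^{1/3}.$$
The last sum is at most $\operatorname{var}f(Z_p)\le1$.

For the middle sum, take an independent copy $(Z',F')$ of the process. Then $|F_j-F'_j|$ is a submartingale. On the event $Z_{j-1}=Z'_{j-1}=s$, it equals zero at time $j-1$. By Jensen's inequality, its conditional expected increment on that event is at least $a_{js}$. Hence $\sum p_{js}^2a_{js}\le\mathbb E|F_p-F_p'|$. If $\Phi$ denotes the distribution function of $F_p$, this equals $2\int_{-1}^1\Phi(1-\Phi)\le1$. ∎

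### A.2. A resolvent bound

Set $R=250\,d\theta$, so that $H=8R$.

**Lemma 3.** If the model is $\theta$-aperiodic, then $\|(1-\zeta)(I-\zeta P_\pi)^{-1}\|\le R$ for every rule $\pi$ and every complex $\zeta$ with $|\zeta|<1$.

*Proof.* Write $P=P_\pi$. We may assume $\zeta\ne0$. Let $\lambda=1/\zeta-1=|\lambda|e^{i\gamma}$.

*Case 1: $\cos\gamma\ge-1/(28d)$.* Let $f\in\mathbb C^d$ satisfy $\|f\|_\infty\le1$. Put $u=(1-\zeta)(I-\zeta P)^{-1}f$ and $\rho=\|u\|_\infty$. Then $Pu-u=\lambda(u-f)$.

Consider the support function $\psi(\alpha)=\max_s\operatorname{Re}(e^{-i\alpha}u_s)$, whose maximum is $\rho$. If $s$ attains the maximum at $\alpha$, then $\operatorname{Re}(e^{-i\alpha}(Pu-u)_s)\le0$. Hence
$$\operatorname{Re}\big(e^{i\gamma}e^{-i\alpha}u_s\big)\le1.\tag{10}$$
If $\cos\gamma\ge1/2$, applying (10) at a maximizer of $\psi$ gives $\rho\le2$.

Otherwise, after conjugating $\zeta$ and $f$ if needed, we have $\sin\gamma\ge1/2$. The circle splits into at most $d$ arcs, one for each vertex of the convex hull of the $u_s$. Inside each arc, $e^{-i\alpha}u_s=\psi+i\psi'$ and $\psi''=-\psi$. So (10) reads $\psi\cos\gamma-\psi'\sin\gamma\le1$. Wherever $\psi\ge0$, this gives
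$$\psi'\ge-B,\qquad\text{where } B=2+\rho/(14d).$$

Suppose that $\rho>4\pi B$. Following $\psi$ for one period from a maximizer shows that $\psi\ge\rho/2$ everywhere. On an arc with right endpoint $\alpha_+$, we then have $\psi'(\alpha)\ge-B+\frac\rho2(\alpha_+-\alpha)$. Denote the arc lengths by $L_i$ and integrate over the circle:
$$0\ge-2\pi B+\frac\rho4\sum_iL_i^2\ge-2\pi B+\frac{\pi^2\rho}{d}.$$
In all cases, therefore, $\rho\le\max\{4\pi,2d/\pi\}B\le7dB=14d+\rho/2$. Thus $\rho\le28d$.

*Case 2: $\cos\gamma<-1/(28d)$.* Since $|1+\lambda|>1$, we have $|\lambda|>-2\cos\gamma>1/(14d)$. Hence $|1-\zeta|\ge|\lambda|/(1+|\lambda|)\ge1/(28d)$.

Take $m$ from Definition 1 and let $A=\frac12(\zeta P)^{m-1}(I+\zeta P)$. The parallelogram law gives $|1+\zeta|/2\le1-|1-\zeta|^2/8$. Separating the common part of the corresponding rows of $P^{m-1}$ and $P^m$, we obtain
$$\|A\|\le1-\frac{m\,|1-\zeta|^2}{8\theta}.$$
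Moreover,
$$I-A=(I-\zeta P)\Big(\sum_{j=0}^{m-2}(\zeta P)^j+\tfrac12(\zeta P)^{m-1}\Big),$$
and the second factor has norm at most $m$. So $\|(I-\zeta P)^{-1}\|\le8\theta/|1-\zeta|^2$. The norm in the lemma is then at most $8\theta/|1-\zeta|\le224\,d\theta$. ∎

### A.3. Proof of Theorem 1

For $t<k_0$ we have $\kappa(t)=t$, and the left side of (6) is zero. We now assume $t\ge k_0+20nH$.

**Step 1: Fourier representation.** Let $P_j=P_{\pi_j}$, with $P_{-1}$ the identity. Let $Z_j$ be the state at the last step of phase $j$, and let $Z_{-1}=S_0$. Given $\ell_j$, the transition matrix from $Z_{j-1}$ to $Z_j$ is $P_{j-1}P_j^{\ell_j-1}$. Define
$$\varphi_j(\omega)=\mathbb E[e^{i\omega\ell_j}],\qquad M_j(\omega)=P_{j-1}\,\mathbb E\big[e^{i\omega\ell_j}P_j^{\ell_j-1}\big].$$
Note that $\|M_j(\omega)\|\le1$. For an interval $\mathcal I$ of phases, let $\varphi_{\mathcal I}$ and $M_{\mathcal I}$ be the ordered products over $\mathcal I$, and set
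$$\Delta_{\mathcal I}(\omega)=M_{\mathcal I}(\omega)-\varphi_{\mathcal I}(\omega)M_{\mathcal I}(0).$$

Let $e_k$ be the contribution of phase $k$ to the left side of (6). Given the phase and the state, the action has law $\pi_k$ in both terms, so actions can be summed out. We also have
$$\mathbb P(\kappa(t)=k,S_t=s)=h_k\,\mathbb P(\tau_{k+1}=t+1,Z_k=s),\qquad \mathbb E\big[e^{i\omega\tau_{k+1}}\mathbf 1_{Z_k=s}\big]=\big(xM_{[0,k]}(\omega)\big)_s.$$
Fourier inversion therefore gives
$$e_k\le\frac{h_k}{2\pi}\int_{-\pi}^{\pi}\|\Delta_{[0,k]}(\omega)\|\,d\omega.\tag{11}$$

**Step 2: decay within one phase.** We claim that for $j\ge k_0$ and $|\omega|\le\pi$,
$$|\varphi_j(\omega)|\le\big(1+(h_j\omega/2)^2\big)^{-1/2},\qquad\|M_j(\omega)\|\le\big(1+(h_j\omega/(8R))^2\big)^{-1/2}.\tag{12}$$
Let $\zeta=(1-q_j)e^{i\omega}$. Then $\varphi_j=q_je^{i\omega}/(1-\zeta)$, and
$$|1-\zeta|^2=q_j^2+2(1-q_j)(1-\cos\omega)\ge q_j^2+\omega^2/4.$$
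This proves the first bound.

Next, $M_j=\varphi_j\,P_{j-1}(1-\zeta)(I-\zeta P_j)^{-1}$. Put $u=h_j|\omega|/(4R)$. By Lemma 3, $\|M_j(\omega)\|\le R|\varphi_j(\omega)|\le1/(2u)$. This implies the second bound when $u\ge1$.

For $0<u<1$, let $p=\lceil1/u\rceil\le2/u$. Then $p|\omega|\le8R/h_j\le1$, and the previous estimate gives $\|M_j(p\omega)\|\le1/2$. Every characteristic function $\chi$ satisfies
$$1-|\chi(p\omega)|\le p^2(1-|\chi(\omega)|).$$
Indeed, shift the variable so that $\chi(\omega)\ge0$, and use $1-\cos(py)\le p^2(1-\cos y)$.

Each entry of $M_j(\omega)$ is the corresponding entry of the stochastic matrix $M_j(0)$ times a characteristic function. Summing along a row gives
$$\|M_j(\omega)\|\le1-\frac1{2p^2}\le1-\frac{u^2}8\le\Big(1+\frac{u^2}4\Big)^{-1/2}.$$
This proves (12).

**Step 3: the contribution of one phase.** Fix $k\ge k_0+2n$ and write $v=h_k|\omega|$. In the notation of Lemma 2, $\rho_j=0$ for $j<k_0$, and $\rho_j\le2\,\mathbb E[\ell_j^3]\le12h_j^3$ otherwise. Also, $\sum_{k_0\le j\le k}h_j^3\le nh_k^3$.

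Apply Lemma 2 to the real and imaginary parts of each row of $\Delta_{\mathcal I}$, taking for $f$ the signs of the entries. For every interval $\mathcal I\subset[0,k]$, this gives
$$\|\Delta_{\mathcal I}(\omega)\|\le5v\,\big(d\min\{|\mathcal I|,n\}\big)^{1/3}.\tag{13}$$

Split $[0,k]$ into $\mathcal I_1=[0,k-n]$ and $\mathcal I_2=[k-n+1,k]$. Then
$$\Delta_{[0,k]}=M_{\mathcal I_1}(\omega)\,\Delta_{\mathcal I_2}+\varphi_{\mathcal I_2}\,\Delta_{\mathcal I_1}M_{\mathcal I_2}(0),$$
and so
$$\|\Delta_{[0,k]}(\omega)\|\le5v\,(dn)^{1/3}\big(\|M_{\mathcal I_1}(\omega)\|+|\varphi_{\mathcal I_2}(\omega)|\big).\tag{14}$$
The last $2n$ phases of $[0,k]$ satisfy $h_j\ge h_k/8$. Hence (12) gives
$$|\varphi_{\mathcal I_2}|\le\big(1+(v/16)^2\big)^{-n/2},\qquad\|M_{\mathcal I_1}\|\le\big(1+(v/(64R))^2\big)^{-n/2}.\tag{15}$$

We improve the second bound when $0<v\le c_1/d$, for a small universal constant $c_1$. Let $p=\lceil1500/v^2\rceil$, and let $\mathcal I$ be any block of $p$ consecutive phases among the last $2n$. By (12), $|\varphi_{\mathcal I}|\le1/4$. By (13), $\|\Delta_{\mathcal I}\|\le5(1501\,dv)^{1/3}\le1/4$. Therefore $\|M_{\mathcal I}\|\le1/2$.

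The interval $\mathcal I_1$ contains $\lfloor n/p\rfloor$ disjoint such blocks, so
$$\|M_{\mathcal I_1}(\omega)\|\le2^{-\lfloor n/p\rfloor}\le2e^{-cnv^2}\qquad\text{for } v\le c_1/d.\tag{16}$$

Insert (14)–(16) into (11) and change variables to $v$:
$$e_k\le C(dn)^{1/3}\left[\int_0^\infty v\Big(1+\frac{v^2}{256}\Big)^{-n/2}dv+\int_0^\infty ve^{-cnv^2}dv+\int_{c_1/d}^\infty v\Big(1+\frac{v^2}{(64R)^2}\Big)^{-n/2}dv\right].$$
The first two integrals are at most $C/n$. The third equals
$$\frac{(64R)^2}{n-2}\Big(1+\frac{c_1^2}{(64Rd)^2}\Big)^{-(n-2)/2}.$$
This is also at most $C/n$ when $n\ge C_0d^4\theta^2\ln(2d\theta)$ and $C_0$ is large enough. We conclude that
$$e_k\le C\,d^{1/3}n^{-2/3}\qquad\text{for all }k\ge k_0+2n.\tag{17}$$

**Step 4: summing over phases.** Define $k^*$ by $\mu_{k^*}\le t<\mu_{k^*+1}$. By (2), $h_{k^*+1}>21H$. Since $\ln21>3$, this gives $k^*\ge k_0+3n$.

A geometric variable of mean $h$ has sub-exponential norm at most $Ch$. Bernstein's inequality and (2) therefore give
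$$\mathbb P(|\tau_k-\mu_k|\ge uh_k)\le2e^{-cu^2/n}\qquad\text{for } k\ge k_0 \text{ and } 0\le u\le n.$$
Let $B=\lceil C_1\sqrt{n\ln n}\rceil$, where $C_1$ is a large universal constant. If $C_0$ is large enough, then $B<n$.

- If $\kappa(t)>k^*+B$, then $\tau_k\le\mu_k-Bh_k/e$ for $k=k^*+B+1$.
- If $\kappa(t)<k^*-B$, then $\tau_k\ge\mu_k+Bh_k$ for $k=k^*-B$.

Hence $\mathbb P(|\kappa(t)-k^*|>B)\le1/n$. Since $e_k\le2\,\mathbb P(\kappa(t)=k)$, the phases with $|k-k^*|>B$ contribute at most $2/n$ in total. The remaining $2B+1$ phases satisfy (17). Adding the two contributions proves (6). ∎

### A.4. Proof of Proposition 1

For (a), take $m=1$.

For (b), take $m=2$. The rows of $P_\pi$ and of $P_\pi^2$ are mixtures of the rows $P^a_{s\cdot}$, and the overlap of two distributions is jointly concave.

For (c), expand $(P_\pi^m)_{ss'}$ according to the sequence of $j+1\le d$ distinct states visited. Each term is a product of $j$ jump probabilities times $\mathsf h_{m-j}$. Here $\mathsf h_u$ is the complete homogeneous polynomial of degree $u$ in the $j+1$ holding probabilities $p_i\le1$. We have
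$$u\,\mathsf h_u=\sum_{|\alpha|=u-1}p^\alpha\sum_i(\alpha_i+1)p_i\le(u+j)\,\mathsf h_{u-1}.$$
With $m=2d$, this gives $P_\pi^m\le2P_\pi^{m-1}$ entrywise. The overlap is thus at least $1/2=m/(4d)$.

For (d), the overlap vanishes at any periodic recurrent state, so the condition is necessary. Conversely, a periodic recurrent class of a randomized rule contains a periodic recurrent class of any deterministic rule in its support. Under the condition, all rules therefore have aperiodic recurrent classes, and $\|P_\pi^m-P_\pi^{m-1}\|$ decreases to $0$. By Dini's theorem, the convergence is uniform in $\pi$. So a single $m$ gives overlap at least $1/2$ for all rules. ∎

### A.5. Proof of the lower bounds

Both reductions use the Chinese remainder encoding of [17]. Consider a formula with $m$ clauses, each on three distinct variables. Assign the $i$-th prime $p_i$ to variable $i$, and let $\Pi=\prod_ip_i$. An integer $t$ encodes the assignment in which variable $i$ is true exactly when $p_i$ divides $t$. Every assignment is encoded by some $t\in[0,\Pi)$.

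For a clause on variables $i,j,k$, create a directed cycle of states indexed by the residues modulo $p_ip_jp_k$. Call a state *marked* if its residue encodes values that satisfy the clause. The number of states and $\log\Pi$ are polynomial in the size of the formula.

**Proof of Theorem 5(i).** Håstad [12] shows that for every $\delta>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which no assignment satisfies more than a fraction $7/8+\delta$ of the clauses. We take $7/8+\delta=9/10$.

Start with mass $1/m$ at residue $0$ of each cycle. An arm on a cycle earns $1$ and advances by one position. The one exception is that the passive action at a marked state sends it to an absorbing state with reward $0$. Let $T=20\Pi$.

If no assignment satisfies more than $9/10$ of the clauses, all marked arms can always be activated. Then $V^{(N)}_{\rm opt}=V_{\rm rel}=T$.

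If the formula is satisfiable, then at some time $t<\Pi$ all surviving arms are marked. A mass of at most $9/10$ survives this step. Hence
$$V^{(N)}_{\rm opt}\le V_{\rm rel}\le\Pi+0.9\,(T-\Pi)\le0.91\,T.\qquad∎$$

**Proof of Theorem 5(ii).** We use the budgets to make a lazy population imitate the rotation. Keep only the cycles, with $d$ states in total, and write $s^+$ for the successor of $s$. Actions $0$ and $1$ leave the state unchanged. Action $2$ moves the arm to $s^+$ with probability $1/2$ and otherwise leaves it in place.

Let $T=\Pi$ and $a=1/(d+m/2)\ge1/(2d)$. Define $x^*_s(t)=3a/2$ if $s$ is the residue of $t$ on its cycle, and $x^*_s(t)=a$ otherwise. Start from $x^*(0)$. With $\bar y_s=y_{s,1}+y_{s,2}$, the budgets are
$$\sum_s\bar y_s\le1,\qquad y_{s,2}+2\sum_{s'\ne s}\bar y_{s'}\le2-2a\quad\text{for each }s,\tag{18}$$
$$\sum_s\bar y_s+\sum_{s\text{ marked}}y_{s,2}\le1+(m-1)a.\tag{19}$$
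The reward is the sum of the left sides of (18). Thus $\Lambda\le2$ and $r_{\max}\le2d$. Let $B$ be the sum of the right sides of (18). A feasible trajectory has value $BT-\Sigma$, where $\Sigma=\sum_te(t)$ and $e(t)$ is the total slack in (18) at time $t$.

The control $y^*_{s,2}=2(x^*_s-a)$, $y^*_{s,1}=x^*_s-y^*_{s,2}$ is nonnegative, makes (18) tight and generates $x^*$. It satisfies (19) at time $t$ exactly when $t$ does not encode a satisfying assignment. So $V_{\rm rel}=BT$ if the formula is unsatisfiable.

Now let $y$ be any feasible trajectory, with $x=Ey$ and with slacks $e_0$ and $e_s$ in (18). Then
$$y_{s,2}=2(x_s-a)+\delta_s,\qquad\text{where } \delta_s=2(e_0-y_{s,0})-e_s.$$
Since $0\le y_{s,0}\le e_0$, we have $\sum_s|\delta_s(t)|\le2d\,e(t)$. The dynamics become
$$x_{s^+}(t+1)=x_s(t)+\tfrac12\big(\delta_s(t)-\delta_{s^+}(t)\big).$$
Hence $\|x(t)-x^*(t)\|_1\le2d\sum_{t'<t}e(t')$, and therefore $\sum_s|y_{s,2}(t)-y^*_{s,2}(t)|\le4d\,\Sigma$.

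If $t$ encodes a satisfying assignment, the left side of (19) is at least $1+ma-(4d+1)\Sigma$. This forces $\Sigma\ge a/(4d+1)\ge1/(10d^2)$. So $V_{\rm rel}\le BT-1/(10d^2)$ when the formula is satisfiable. An approximation within $1/(25d^2)$ therefore decides satisfiability. ∎
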